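# Lower Stackelberg-Nash equilibria with convex followers: a sharp dimension threshold for the best stability bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic equilibria of perturbed bilevel problems can converge to non-optimistic points, and the known stability theorems bound the leader's cost at the limit by the pessimistic value. We study how far this bound can be lowered when the lower level is a generalized Nash game among at least two convex followers. The data are continuous, the constraint sets are compact and convex, and both objectives and constraints are perturbed within this class. Let $N$ be the number of variables of the leader and $r$ the number of lower-level variables not controlled by the largest follower. For $r\ge2$, the limits are exactly the lower-level equilibria at which the leader's cost does not exceed a number $v^*$. For $r\ge N+3$, this number is given by a homotopy criterion and can be computed exactly from semialgebraic data. The threshold is sharp. The criterion can fail whenever $2\le r\le N+2$. Whenever $3\le r\le N+2$, no algorithm distinguishes problems whose only limits are the optimistic equilibria from problems where every lower Stackelberg-Nash equilibrium is a limit. In particular, with $S\ge4$ scalar followers, the best bound is computable if and only if $S\ge N+4$.

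**Keywords:** Bilevel optimization; Single-leader multi-follower game; Lower Stackelberg equilibrium; Stability under perturbation; Essential equilibria; Undecidability.

## 1 Introduction

In a bilevel optimization problem a leader chooses $x$, a lower level responds with $y$, and the leader pays $l(x,y)$. If the response is not unique, the leader may count on the best response for her or guard against the worst one. This gives the optimistic value $v^O$ and the pessimistic value $v^P$. Neither formulation is stable under perturbation of the data.

Loridan and Morgan [14] and Dempe [7, Theorem 7.12] identified a property that survives in the limit: $y$ solves the lower-level problem and $l(x,y)\le v^P$. Such pairs are called *lower Stackelberg equilibria*. Caruso, Ceparano and Morgan [4] proved that they form a stable concept and coincide with the subgame perfect outcomes. In [4, Section 5] they defined *lower Stackelberg-Nash equilibria* (LSNEs for short) for several followers, and proposed to study their stability and their relation to optimistic and pessimistic equilibria. Caruso, Ceparano and Quartieri [5] have since obtained existence and a characterization of subgame perfect outcomes with several followers.

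The aim of this paper is to find the smallest bound that can replace $v^P$ when the followers are convex, and to decide when that bound can be computed. Let the leader have $N$ variables, let the $S\ge2$ followers have $M_1\ge\dots\ge M_S\ge1$ variables, and put
$$M=M_1+\dots+M_S,\qquad r=M-M_1 .$$
We call $(N;M_1,\dots,M_S)$ the *format* of the problem. For the convex problems and perturbations of Section 2.1, we prove the following.

- *The best bound.* If $r\ge2$, the limits of optimistic equilibria are obtained by replacing $v^P$ with a number $v^*\in[v^O,v^P]$ in the definition of LSNE (Theorem 3.1).
- *Above the threshold.* If $r\ge N+3$, then $v^*$ equals the value $v^T$ obtained by perturbing the equilibrium equation arbitrarily, ignoring that it comes from a game. Hence it is computable for semialgebraic data (Theorem 3.2 and Corollary 3.1).
- *Below the threshold.* Every format with $2\le r\le N+2$ contains a polynomial problem with $v^*<v^T$ (Example 4.1). In every format with $3\le r\le N+2$, it is undecidable whether $v^*=v^O$ or $v^*=v^P$, even if exactly one of the two is known to hold (Theorem 4.1).

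For instance, if the leader and each follower have one variable, the best bound is uncomputable with four followers and computable with five or more.

Two lines of earlier work are close to these results. The first compares perturbations of games with perturbations of fixed point maps. For maps, robustness is governed by the index (O'Neill [16]). For finite games, a component of index zero may nevertheless survive all payoff perturbations (Hauk and Hurkens [13]). Govindan and Wilson [10] and Govindan, Laraki and Pahl [9] restore the equivalence by adding duplicate strategies. One obstacle, pointed out in [9, Section 3], is that a best reply cannot depend on the player's own action. It is bypassed there by letting another player choose a copy of that action. Our Lemma 3.6 removes this dependence without adding variables and in the presence of a parameter. Its proof is a general position count, in a range of dimensions analogous to that in the intersection theory of Hatcher and Quinn [12].

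The second line is algorithmic. Čadek, Krčál, Matoušek, Vokřínek and Wagner showed that extendability of maps is decidable in the stable range [3] and undecidable beyond it [2]. Franek and Krčál [8] deduced corresponding results for robust zeros of equations. Our algorithm follows [8], and the idea of encoding quadratic Diophantine equations topologically comes from [2]. However, our lower bound has a different source. With $N+3$ scalar followers the equilibrium equation is still in the stable range, so $v^T$ is computable. For $N\ge1$ the value $v^*$ is not, and this is caused by the requirement that the perturbed lower level be a game.

The paper is organized as follows. Section 2 presents the framework. Section 3 characterizes the limits and treats the case $r\ge N+3$. Section 4 contains the counterexample and the undecidability theorem. Section 5 concludes.

## 2 Starting point: stability issues with Nash equilibrium constraints

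### 2.1 On convex problems under perturbation

We write $p=(x,y)$, and $b_i=(x,y_{-i})$ for the variables that follower $i$ takes as given. He minimizes $f_i(b_i,\cdot)$ over $\mathcal Y_i(b_i)\subseteq\mathbb R^{M_i}$, with optimal value $\tau_i(b_i)$.

**Definition 2.1** The problem $\Gamma=\langle X,(\mathcal Y_i),l,(f_i)\rangle$ is *convex* if:

- $X\subseteq\mathbb R^N$ is non-empty, compact and convex;
- each $\mathcal Y_i$ is continuous, with non-empty compact convex values contained in a fixed bounded set;
- $l$ and the $f_i$ are continuous on $\mathbb R^N\times\mathbb R^M$, and each $f_i(b_i,\cdot)$ is convex.

No convexity is required of $l$. Let $\Upsilon(x)$ be the set of generalized Nash equilibria at $x$, which is non-empty by [6]. The set $E=\{(x,y)\mid x\in X,\ y\in\Upsilon(x)\}$ is compact. Put
$$v^O=\min_E l,\qquad v^P=\inf_{x\in X}\max_{y\in\Upsilon(x)}l(x,y).$$
The sets of optimistic equilibria and of LSNEs are
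$$\mathcal E_{OB}=\{p\in E\mid l(p)\le v^O\},\qquad \mathcal E_{LSN}=\{p\in E\mid l(p)\le v^P\}.$$

**Definition 2.2** A *perturbation* of $\Gamma$ is a sequence $(\Gamma_n)_n$ of convex problems of the same format such that:

$\mathcal H_1$) $X_n\to X$ in the Hausdorff distance;

$\mathcal H_2$) for each $i$, the values of all the maps $\mathcal Y_{i,n}$ lie in one compact set;

$\mathcal H_3$) $\mathcal Y_{i,n}(b_n)\to\mathcal Y_i(b)$ in the Painlevé-Kuratowski sense whenever $b_n\to b$;

$\mathcal H_4$) $l_n(p_n)\to l(p)$ whenever $p_n\to p$;

$\mathcal H_5$) $f_{i,n}(b_n,u_n)\to f_i(b,u)$ whenever $(b_n,u_n)\to(b,u)$ with $u_n\in\mathcal Y_{i,n}(b_n)$.

We denote by $\mathcal E_{\lim}(\Gamma)$ the set of limits of sequences $p_n\in\mathcal E_{OB}(\Gamma_n)$, over all perturbations. A solution concept $\Sigma$, defined on the convex problems of a format, is *stable* if $p_n\in\Sigma(\Gamma_n)$ and $p_n\to p$ imply $p\in\Sigma(\Gamma)$.

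**Remark 2.1** These are convex counterparts of the hypotheses of [4, Theorem 3.1]. They imply that limits of best replies are best replies: the upper limit in $\mathcal H_3$) gives feasibility, and the lower limit with $\mathcal H_5$) gives optimality.

Condition $\mathcal H_5$) concerns feasible points only. Continuous convergence everywhere can be arranged by truncating $f_{i,n}-f_i$ at $\pm\max_{u\in\mathcal Y_{i,n}(b)}|f_{i,n}-f_i|(b,u)$. This changes nothing on the feasible sets, although convexity may be lost outside them.

### 2.2 On the equilibrium equation under perturbation

Fix a cube $Q\subseteq\mathbb R^M$ whose interior contains every $y$ such that each $y_i$ is within distance $1$ of some value of $\mathcal Y_i$. Put
$$D=X\times Q,\qquad K_c=\{p\in D\mid l(p)\le c\}.$$
The proximal map $P$ and the residual $\Phi$ are defined by
$$P_i(p)=\operatorname*{arg\,min}_{u\in\mathcal Y_i(b_i)}\Big\{f_i(b_i,u)+\tfrac12\|u-y_i\|^2\Big\},\qquad \Phi(p)=y-P(p).$$
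They are continuous, and $E$ is the zero set of $\Phi$ in $D$.

**Definition 2.3** A compact set $K\subseteq D$ is *inessential* if $\Phi|_K$ is a uniform limit of continuous maps $K\to\mathbb R^M\setminus\{0\}$. The *topological value* is
$$v^T=\sup\{c\mid K_c\text{ is inessential}\}.$$

The choice of $Q$ is immaterial, since $\Phi$ only needs to be changed near its zeros. We will use the following result.

**Theorem 2.1** (Theorem 1.4 in [3], for spheres). *Let $k\ge2$. There is an algorithm which, given a finite simplicial complex of dimension at most $2k-1$ and a simplicial map from a subcomplex to a triangulated $k$-sphere, decides whether the map extends continuously to the whole complex.*

## 3 Limits of optimistic equilibria

### 3.1 Characterization and stability

Define
$$G_i(b,u)=\max\{f_i(b,u)-\tau_i(b),\ \operatorname{dist}(u,\mathcal Y_i(b))\}.$$
This function is continuous, non-negative and convex in $u$, and it vanishes exactly at the best replies.

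**Definition 3.1** For $0<\epsilon\le1$, an *$\epsilon$-profile* is a family $\varphi=(\varphi_i)$ of continuous maps with $G_i(b,\varphi_i(b))<\epsilon$ for all $i$ and $b$. A *fixed point* of $\varphi$ is a pair $(x,y)$ with $x\in X$ and $y_i=\varphi_i(b_i)$ for all $i$. A level $c$ is *removable* if for every $\epsilon$ some $\epsilon$-profile has no fixed point in $K_c$. We set
$$v^*=\sup\{c\mid c\text{ is removable}\}.$$

Fixed points of $\epsilon$-profiles lie in $D$, and their accumulation points as $\epsilon\to0$ lie in $E$. Any level below a removable one is removable.

The following standard selection lemma shows that profiles exist, and that it suffices to define them for $(x,y)\in D$.

**Lemma 3.1.** *Let $g(b,u)$ be continuous on the product of a metric space and $\mathbb R^k$, convex in $u$, with $\inf_u g(b,u)<\epsilon$ for all $b$. Then every continuous map $\varphi$ on a closed, possibly empty, subset satisfying $g(b,\varphi(b))<\epsilon$ extends continuously to the whole space with the same inequality.*

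*Proof.* A Tietze extension satisfies the inequality near the closed subset. Every other point has a neighborhood, disjoint from that subset, on which a constant satisfies it. Combine these maps by a partition of unity. □

**Lemma 3.2.** *If $\varphi^n$ is an $\epsilon_n$-profile and $\epsilon_n\to0$, there is a perturbation with $X_n=X$ and $l_n=l$ whose lower-level equilibria are exactly the fixed points of $\varphi^n$.*

*Proof.* Let $\mathcal Y_{i,n}(b)$ be the closed $\epsilon_n$-neighborhood of $\mathcal Y_i(b)$, and let
$$f_{i,n}(b,u)=\max\{f_i(b,u),\tau_i(b)+\epsilon_n\}+\epsilon_n\|u-\varphi^n_i(b)\|^2 .$$
The unique best reply is $\varphi^n_i(b)$. Condition $\mathcal H_5$) holds because $f_i\ge\tau_i$ at feasible points, and the other conditions are immediate. □

**Lemma 3.3.** *We have $v^O\le v^*\le v^P$. Moreover, $\limsup_n v^*(\Gamma_n)\le v^*(\Gamma)$ for every perturbation.*

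*Proof.* Since fixed points accumulate on $E$, every $c<v^O$ is removable. If $c>v^P$, choose $x$ with $l(x,\cdot)<c$ on $\Upsilon(x)$. By Brouwer's theorem every $\epsilon$-profile has a fixed point over $x$, and for small $\epsilon$ it lies in $K_c$. So $c$ is not removable.

Now let $c<c'<\limsup_n v^*(\Gamma_n)$ and fix $\epsilon$. Let $\pi_n$ be the metric projection onto $X_n$, which converges to the identity uniformly on $X$. By compactness and Remark 2.1, the following hold for large $n$:

i) $l_n(\pi_nx,y)\le c'$ for all $(x,y)\in K_c$;

ii) for $(x,y)\in D$, every best reply $u$ in $\Gamma_n$ to $(\pi_nx,y_{-i})$ satisfies $G_i(b_i,u)<\epsilon$.

Fix such an $n$ with $v^*(\Gamma_n)>c'$. By compactness, ii) also holds for the values of every $\delta$-profile of $\Gamma_n$, if $\delta$ is small. Choose such a profile $\psi$ whose fixed points all satisfy $l_n>c'$. Then $\varphi_i(x,y_{-i})=\psi_i(\pi_nx,y_{-i})$ defines an $\epsilon$-profile of $\Gamma$, and by i) it has no fixed point in $K_c$. So $c$ is removable. □

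**Lemma 3.4.** *Assume $r\ge2$. Let $K\subseteq D$ be compact and $\bar p\in E\setminus K$. If some $\epsilon$-profile has no fixed point in $K$, then there is one which, in addition, has $\bar p$ as a fixed point.*

*Proof.* The properties of the given profile $\varphi$ persist under small uniform changes on $D$, so we may take it polynomial there. Put $d_i=\varphi_i(\bar b_i)-\bar y_i$. Let $I_i$ be the segment obtained from $\bar p$ by replacing $\bar y_i$ with $\bar y_i+sd_i$, for $0\le s\le1$.

We first arrange that
$$\text{no point of }I_i\setminus\{\bar p\}\text{ satisfies }y_j=\varphi_j(b_j)\text{ for all }j\ne i. \tag{1}$$
Add $\sum_{i\ne j}\Lambda_{ji}(y_i-\bar y_i)$ to each $\varphi_j$, where the $\Lambda_{ji}$ are small matrices. This does not change the segments. If $d_i\neq0$, a violation of (1) forces the vector $(\Lambda_{ji}d_i)_{j\ne i}\in\mathbb R^{M-M_i}$ to lie on a fixed smooth curve parametrized by $s\in\,]0,1]$. Since $M-M_i\ge2$, almost every choice of the matrices gives (1).

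Now let $\chi_i(b)=\max\{0,1-\|b-\bar b_i\|/\delta\}$ and $\varphi_i^\delta=(1-\chi_i)\varphi_i+\chi_i\bar y_i$. For small $\delta$ this is an $\epsilon$-profile, and $\bar p$ is a fixed point.

Suppose that it has fixed points $p^\delta\in K$ along a sequence $\delta\to0$. Passing to a subsequence, $p^\delta\to p\in K$ and one and the same $\chi_i$ is positive at all the $p^\delta$. Then $p\in I_i\setminus\{\bar p\}$, so $y_i\ne\bar y_i$. Hence $\chi_j$ eventually vanishes at $p^\delta$ for every $j\ne i$, and $p$ contradicts (1). □

**Theorem 3.1.** *Let $\Gamma$ be convex and $r\ge2$. Then*
$$\mathcal E_{\lim}(\Gamma)=\{p\in E\mid l(p)\le v^*\}\subseteq\mathcal E_{LSN}(\Gamma).$$
*Moreover, $\mathcal E_{\lim}$ is the smallest stable solution concept containing $\mathcal E_{OB}$.*

*Proof.* By Lemma 3.3 and Remark 2.1, the concept $\{p\in E\mid l(p)\le v^*\}$ is stable and lies between $\mathcal E_{OB}$ and $\mathcal E_{LSN}$. Every stable concept containing $\mathcal E_{OB}$ contains $\mathcal E_{\lim}$. It remains to show that each $\bar p\in E$ with $l(\bar p)\le v^*$ is a limit.

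The level $l(\bar p)-1/n$ is removable. By Lemmas 3.4 and 3.2, there is a perturbation in which $\bar p$ is a lower-level equilibrium of $\Gamma_n$, and all lower-level equilibria of $\Gamma_n$ satisfy $l>l(\bar p)-1/n$. Give the leader the objective
$$l_n(p)=l(p)+\min\big\{(l(\bar p)-l(p))_+,\,1/n\big\}+\|p-\bar p\|/n .$$
Then $\bar p$ is the unique optimistic equilibrium of every $\Gamma_n$. □

### 3.2 The topological formula and its computation

We now turn a perturbation of the equation $\Phi=0$ into a profile. The first lemma produces approximate best replies that may depend on the follower's own action. The second one removes that dependence.

**Lemma 3.5.** *If $K$ is inessential and $\epsilon>0$, there is a continuous map $g\colon K\to\mathbb R^M$ such that*
$$g(p)\ne y\quad\text{and}\quad G_i(b_i,g_i(p))<\epsilon\qquad\text{for all }p\in K\text{ and all }i. \tag{2}$$

*Proof.* Choose a continuous $\lambda\colon K\to[0,1]$ that equals $1$ on a relatively open set $V\supseteq E\cap K$ and is supported where $G_i(b_i,P_i(p))<\epsilon$ for all $i$. For $\delta>0$, take a $\delta$-profile $\varphi^\delta$ and a continuous map $P^\delta$ within $\delta$ of $P$ with $P^\delta(p)\ne y$ on $K$. Put
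$$g^\delta=\lambda P^\delta+(1-\lambda)\varphi^\delta.$$
By convexity, the inequalities in (2) hold for small $\delta$.

The equation $g^\delta(p)=y$ has no solution in $V$. Suppose that it has solutions along a sequence $\delta\to0$. In the limit we get $p\in K\setminus V$ with $y=\lambda P+(1-\lambda)u$, where each $u_i$ is a best reply to $b_i$. The optimality condition for $P_i$ gives
$$\langle y_i-P_i,u_i-P_i\rangle\le f_i(b_i,u_i)-f_i(b_i,P_i)\le0 .$$
Consequently
$$0=\big\langle\lambda(y-P)+(1-\lambda)(y-u),\,y-u\big\rangle\ge\lambda\|y-P\|^2+(1-\lambda)\|y-u\|^2 .$$
So $y=P$ or $y=u$. In both cases $p\in E$, a contradiction. □

**Lemma 3.6.** *Assume $r\ge N+3$ and $0<M\epsilon\le1$. If $K\subseteq D$ is compact and a continuous map $g$ satisfies (2), then some $M\epsilon$-profile has no fixed point in $K$.*

*Proof.* Index the coordinates of $y$ by $\alpha=(i,k)$, with $1\le k\le M_i$. Let $J_\alpha$ consist of the indices $(i,k')$ with $k'<k$ and all the indices of the other followers. Put $\pi_\alpha(p)=(x,y_{J_\alpha})$. Note that $|J_\alpha|\ge r\ge N+3$.

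Let $G_i^k(b,u_1,\dots,u_k)$ be the minimum of $G_i(b,u)$ over the remaining coordinates of $u$. It is convex in $(u_1,\dots,u_k)$. It is continuous because $G_i(b,u)\ge\|u\|-\text{const}$. Moreover $G_i^0=0$ and $G_i^{M_i}=G_i$.

We process the indices follower by follower, in decreasing order of $k$. We maintain a continuous map $\psi\colon D\to\mathbb R^M$ with the following properties.

a) The equation $y=\psi(p)$ has no solution in $K$.

b) If $\alpha=(i,k)$ has been processed, then $\psi_\alpha$ depends only on $\pi_\alpha(p)$, and
$$G_i^k(\pi_\alpha(p),\psi_\alpha(p))<G_i^{k-1}(\pi_\alpha(p))+\epsilon\quad\text{on }D .$$

c) If $(i,k)$ has not been processed, then $G_i^k(b_i,\psi_{i,1}(p),\dots,\psi_{i,k}(p))<\epsilon$ on $K$.

Initially $\psi$ is any continuous extension of $g$. The three properties persist under small uniform changes that respect the dependence in b). Let $\alpha=(i,k)$ be the next index, and set
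$$L=\{p\in K\mid y_\beta=\psi_\beta(p)\text{ for all }\beta\ne\alpha\}.$$

*Claim: after such a small change, $\pi_\alpha$ is injective on $L$.*

First make $\psi$ polynomial. Then add $a_\beta+a'_\beta y_\alpha$ to $\psi_\beta$ for each $\beta\in J_\alpha$, with small coefficients. This respects b), because $\beta$ is either unprocessed or belongs to another follower.

The equations with indices $(i,k')$, $k'>k$, are triangular and do not involve $(a,a')$. They express any point of $L$ as a fixed polynomial function $p(\omega,s)$ of $\omega=\pi_\alpha(p)$ and $s=y_\alpha$. Suppose that $p(\omega,s)$ and $p(\omega,s')$ both lie in $L$, with $s\ne s'$. Writing $\psi$ for the polynomial map before the addition, we have
$$a_\beta+a'_\beta s=y_\beta-\psi_\beta(p(\omega,s)),\qquad a_\beta+a'_\beta s'=y_\beta-\psi_\beta(p(\omega,s'))\qquad(\beta\in J_\alpha).$$
These equations determine $(a,a')\in\mathbb R^{2|J_\alpha|}$ as a smooth function of $(\omega,s,s')$, which has
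$$N+|J_\alpha|+2<2|J_\alpha|$$
coordinates. So the bad coefficients form a null set, and the Claim is proved.

Since $L$ is compact, $\psi_\alpha|_L$ is now a continuous function of $\pi_\alpha(p)$. On $L$ we have $y_{i,k'}=\psi_{i,k'}(p)$ for $k'<k$, so c) gives $G_i^k(\pi_\alpha(p),\psi_\alpha(p))<\epsilon$. Apply Lemma 3.1 to $G_i^k-G_i^{k-1}$ to extend this function from $\pi_\alpha(L)$ to $\pi_\alpha(D)$, and use the extension as the new $\psi_\alpha$. Then b) holds for $\alpha$. Property a) is preserved, because any solution lies in $L$, where nothing has changed. Property c) is unaffected for the remaining indices.

When all the indices have been processed, define $\varphi_i(b_i)=(u_1,\dots,u_{M_i})$ recursively by
$$u_k=\psi_{i,k}(b_i,u_1,\dots,u_{k-1}).$$
By b), $G_i^k(b_i,u_1,\dots,u_k)<k\epsilon\le1$. Hence the recursion stays within the projections of $D$, and $\varphi$ is an $M\epsilon$-profile. Its fixed points solve $y=\psi(p)$, so none lies in $K$. □

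**Theorem 3.2.** *Every convex problem satisfies $v^*\le v^T$. If $r\ge N+3$, then $v^*=v^T$.*

*Proof.* Let $c$ be removable. Lemma 3.2 gives a perturbation whose residuals $\Phi_n$ have no zero in $K_c$. If $p_n\to p$, the argument of Remark 2.1 shows that every accumulation point of the perturbed proximal points at $p_n$ solves the proximal problems at $p$. It therefore equals $P(p)$. Thus $\Phi_n\to\Phi$ uniformly on $D$, and $K_c$ is inessential.

Conversely, if $r\ge N+3$ and $K_c$ is inessential, then $c$ is removable by Lemmas 3.5 and 3.6. □

We call a problem *semialgebraic* if its data are given by first-order formulas over the reals with rational coefficients.

**Proposition 3.1.** *If $M\ge N+3$, the value $v^T$ of a semialgebraic convex problem is an algebraic number that can be computed from the data.*

*Proof.* We adapt the reduction of [8]. For effective quantifier elimination and triangulation, see [1]. The map $\Phi$ is semialgebraic.

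*Claim 1: for rational $c$, it is decidable whether $K_c$ is inessential.*

Triangulate $K=K_c$ so that the sign vector of $\Phi$ is constant on each open simplex, and subdivide barycentrically. Let $\widetilde\Phi$ interpolate linearly the sign vectors at the vertices. It has the same sign vector as $\Phi$ at every point. Hence the two are homotopic as maps $K\setminus E\to\mathbb R^M\setminus\{0\}$. The set $K\cap E$ is a full subcomplex, so $K\setminus E$ deformation retracts onto the subcomplex $K'$ spanned by the other vertices.

We show that $K$ is inessential if and only if $\widetilde\Phi|_{K'}$ has a nowhere zero extension to $K$. A nowhere zero map close to $\Phi$ is homotopic to $\widetilde\Phi$ on $K'$, so the homotopy extension theorem gives one implication.

Conversely, a nowhere zero extension is homotopic to $\Phi$ on $K\setminus E$. By the same theorem, for each $\delta>0$ the restriction of $\Phi$ to $\{\|\Phi\|\ge\delta\}$ has a nowhere zero extension $\Theta$ to $K$. Replacing $\Theta$ with $\delta\Theta/\|\Theta\|$ on $\{\|\Phi\|\le\delta\}$ gives a nowhere zero map within $2\delta$ of $\Phi$.

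Finally, $\widetilde\Phi|_{K'}$ is a simplicial map into the barycentric subdivision of the sphere $\partial[-1,1]^M$. Since $\dim K\le N+M\le2(M-1)-1$, Theorem 2.1 applies.

*Claim 2: finitely many such tests determine $v^T$.*

By Hardt's triviality theorem [11], finitely many algebraic numbers cut $\mathbb R$ into open intervals over which the family $(K_c)_c$ is semialgebraically trivial, compatibly with the signs of $\Phi$. Such numbers and trivializations exist over the real algebraic numbers. They can be found by enumeration, since correctness of a candidate is a first-order statement.

The test in Claim 1 uses only the signs of $\Phi$, so its answer is constant on each interval. The value $v^T$ is finite, because the empty set is inessential and $D$ is not, by Brouwer's theorem. So $v^T$ is one of the endpoints, and one test per interval identifies it. □

**Corollary 3.1.** *If $r\ge N+3$, an algorithm computes $v^*$ and a semialgebraic description of $\mathcal E_{\lim}$ for every semialgebraic convex problem. In particular, it decides whether $\mathcal E_{\lim}=\mathcal E_{OB}$ and whether $\mathcal E_{\lim}=\mathcal E_{LSN}$.*

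## 4 From Nash equilibrium constraints to Diophantine equations

In this section $2\le r\le N+2$. Superfluous variables of the leader can be fixed at $0$ in $X$, so we assume $r=N+2$. Write
$$y_1=(t,y')\in\mathbb R\times\mathbb R^{M_1-1},\qquad z=(y_2,\dots,y_S)\in\mathbb R^r .$$
We use integer homology, and standard facts on general position, regular neighborhoods and intersection numbers [17].

### 4.1 Two sheets that cannot cross

In the problems below the constraint sets are fixed boxes, and $l$ depends only on $t$. The variables $y'$ appear only in a separate summand of $f_1$.

Given a profile $\varphi$, write $\varphi_1=(\vartheta,\varphi_1')$. Let $h(x,t,z)$ be the vector of replies of the other followers after substituting $y'=\varphi_1'(x,z)$. Fixed points correspond to solutions of
$$t=\vartheta(x,z),\qquad z=h(x,t,z). \tag{3}$$

Suppose that (3) has no solution with $t\in I^-\cup I^+$, where $I^-$ and $I^+$ are compact intervals of negative and of positive numbers. This persists under small changes of $h$, so we may take $h$ piecewise linear and in general position. Then the equation $z=h(x,t,z)$ defines a compact oriented $(N+1)$-manifold over each box $X\times I^\pm$. Its boundary lies over the boundary of the box, and it projects onto the box with degree one.

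Let $L^+$ be the union of the components over $X\times I^+$ on which $\vartheta>t$. Let $L^-$ be the union of those over $X\times I^-$ on which $\vartheta<t$. Forgetting $t$ maps them to $(N+1)$-chains $A$ and $B$ in the $(2N+2)$-dimensional space $X\times\mathbb R^r$. Since $\vartheta$ does not depend on $t$, and is positive on $A$ and negative on $B$,
$$A\text{ and }B\text{ have disjoint supports.} \tag{4}$$
An arbitrary perturbation of the equation $\Phi=0$ is subject to no such restriction.

**Example 4.1** Let $X=[-1,1]^N$, $y_1\in[-2,2]^{M_1}$, $z\in[-7,7]^r$, and
$$\bar h(x,t)=\big(t^2-1,\ t(t^2-1),\ tx_1,\dots,tx_N\big).$$
With $\bar h_j$ denoting the block of $\bar h$ that corresponds to follower $j$, put
$$l=(t^2-1)^2,\qquad f_1=-tz_1z_2+\|y'\|^2,\qquad f_j=\|y_j-\bar h_j(x,t)\|^2\quad(j\ge2).$$
We show that
$$v^O=v^*=0,\qquad v^T=1,\qquad v^P=9 .$$

At an equilibrium $y'=0$ and $z=\bar h$, so $z_1z_2=t(t^2-1)^2$. The equilibria over each $x$ therefore correspond to $t\in\{0,\pm1,\pm2\}$. This gives $v^O$ and $v^P$.

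If $c<1$, then $0<|t|<2$ on $K_c$. Where all the other components of $\Phi$ vanish, its $t$-component is non-positive for $t>0$ and non-negative for $t<0$. Subtracting $\delta t$ from this component removes all the zeros, so $K_c$ is inessential. For fixed $x$, the zero with $t=0$ has a non-singular Jacobian in $y$. Hence $K_c$ is not inessential for $c>1$, and $v^T=1$.

Finally, suppose that some $c>0$ is removable. Take small intervals $I^\pm$ centered at $\pm1$ on which $l\le c$, and form $A$ and $B$ from an $\epsilon$-profile without fixed points in $K_c$. As $\epsilon\to0$, the map $h$ tends to $\bar h$ uniformly over these intervals. On the manifolds over the endpoints of $I^\pm$, the reply $\vartheta$ tends to $\pm2$. So both $L^+$ and $L^-$ have degree one.

Short straight-line homotopies now deform $A$ and $B$ into the two patches $(x,t)\mapsto(x,\bar h(x,t))$, $t\in I^\pm$. These patches meet only at the interior parameters $x=0$, $t=\pm1$. The intersection is transverse: the Jacobian of $\bar h(x,t)-\bar h(x,t')$ there has the diagonal blocks $\left(\begin{smallmatrix}2&2\\2&-2\end{smallmatrix}\right)$ and $2\,\mathrm{Id}_N$. Thus $A$ and $B$ have intersection number $\pm1$, contradicting (4). Hence $v^*=0$.

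**Remark 4.1** Add to this example one scalar follower who minimizes $u^2$ over $[-1,1]$ and affects nobody. Then $r=N+3$, and Theorem 3.2 gives $v^O=0<v^*=1<v^P=9$. So a single dummy follower can destroy the stability of the optimistic problem.

### 4.2 Undecidability and related results

We now make the intersection number of $A$ and $B$ depend bilinearly on integers that the perturbation is free to choose. Two preliminary lemmas are needed.

**Lemma 4.1.** *No algorithm decides, given integer matrices $C^1,\dots,C^m$ indexed by $\{0,\dots,d\}$ with $\mu^\top C^1\nu=\mu_0\nu_0$, whether the system*
$$\mu^\top C^k\nu=1\qquad(k=1,\dots,m) \tag{5}$$
*has a solution $\mu,\nu\in\mathbb Z^{d+1}$. If it has one, it has one with $\nu_0=1$.*

*Proof.* The first equation gives $\mu_0=\nu_0=\pm1$, and both vectors may be negated. This proves the last assertion.

Solvability of Diophantine equations is undecidable [15]. Each such equation reduces to a system of equations of degree at most two, with zero right-hand sides, in unknowns $u_1,\dots,u_d$. Replace the monomials $u_iu_j$, $u_i$ and $1$ with $\mu_i\nu_j$, $\mu_i\nu_0$ and $\mu_0\nu_0$. Append the equations $\mu_i\nu_0-\mu_0\nu_i=0$. Finally, append $\mu_0\nu_0=1$ as the first equation and add it to each of the others. □

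From now on $r=N+2\ge3$. Write $z=(w,\eta)\in\mathbb R^{N+1}\times\mathbb R$, and call $\eta$ the height. In the construction, distances to sets are taken in the maximum norm, and $\mathbf 1=(1,\dots,1)\in\mathbb R^{N+1}$. Put $R=4d+8$, and consider the box and the open vertical cylinders
$$W=[-R,R]^{N+1}\times[-3,3],\qquad Z_i=\{z\mid\|w-4(i+1)\mathbf 1\|_\infty<1\}\quad(0\le i\le d).$$

Let $\Lambda\subseteq[-1,1]^{N+1}$ be the union of $d$ oriented rational triangular loops $e_1,\dots,e_d$ through $0$, any two of which meet only at $0$. Let $O_\pm$ be the closed cubes of radius $1$ centered at $o_\pm=(0,\pm5)$, and put
$$\Delta^-=(\{0\}\times[-5,5])\cup(\Lambda\times[-1,1])\cup O_-\cup O_+ .$$
Join $o_+$ to $o_-$ by a simple polygonal arc $\gamma$ that misses $W$ and meets $\Delta^-$ only in two vertical end segments. The segment from $o_-$ to $o_+$, followed by $\gamma$, is a loop $e_0$. Placing $e_1,\dots,e_d$ at height $0$, we get a basis $e_0,\dots,e_d$ of $H_1(\Delta^-\cup\gamma)$.

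Finally, let
$$W^\circ=\operatorname{int}W\setminus\Big(\Delta^-\cup\bigcup_i\overline{Z_i}\Big),\qquad o=(-2\cdot\mathbf 1,\,2)\in W^\circ .$$
An $N$-cycle $\sigma$ in $W^\circ$ has linking numbers $\operatorname{lk}(\sigma,e_j)$. We denote by $\deg_i\sigma$ the winding number of its $w$-projection around $4(i+1)\mathbf 1$.

**Lemma 4.2.** *One can construct rational piecewise linear maps $\sigma_*$ and $\sigma_i^k$, for $0\le i\le d$ and $1\le k\le m$, from the $N$-sphere to $W^\circ$, based at $o$, such that*
$$\operatorname{lk}(\sigma_*,e_j)=\delta_{0j},\qquad \deg_j\sigma_i^k=\delta_{ij},\qquad \operatorname{lk}(\sigma_i^k,e_j)=C^k_{ij}.$$
*Moreover, if $\Delta^k$ is the union of the images of $\sigma_0^k,\dots,\sigma_d^k$, then these maps generate $H_N(\Delta^k)$.*

*Proof.* For each of the $2d+2$ invariants there is a sphere in $W^\circ$ on which that invariant is $1$ and the others vanish.

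- For $\deg_i$ and $\operatorname{lk}(\cdot,e_0)$, take the boundary of the horizontal cube of radius $3/2$ at height $2$, centered at $4(i+1)\mathbf 1$ and at $0$ respectively.
- For $\operatorname{lk}(\cdot,e_j)$ with $j\ge1$, take the boundary of the product of $[-2,2]$ with a small $N$-disc in $w$-space transverse to an edge of $e_j$.

All these spheres meet the connected set $W^\circ\cap\{\eta=2\}$, so they can be based at $o$. Their combinations in $\pi_N(W^\circ,o)$ realize any prescribed invariants.

For fixed $k$, view the $\sigma_i^k$ as one map on a triangulated wedge of spheres. Move the images of the vertices other than the base point slightly, so that any $N+3$ vertices have affinely independent images. Two simplices with at most $N+3$ vertices in total then meet only in the image of their common face. Any other two affinely span $\mathbb R^{N+2}$, so their images meet in dimension at most $N-2$.

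Thus the map onto $\Delta^k$ is a homeomorphism outside subpolyhedra of dimension at most $N-2$. By excision it induces an isomorphism on $H_N$. □

**Theorem 4.1.** *Fix a format with $3\le r\le N+2$. From a system (5) one can construct a semialgebraic convex problem of that format, with box constraints and piecewise polynomial objectives, such that $v^O=0$, $v^P=1$ and:*

i) *if (5) is solvable, then $v^*=1$ and $\mathcal E_{\lim}=\mathcal E_{LSN}$;*

ii) *if (5) is not solvable, then $v^*=0$ and $\mathcal E_{\lim}=\mathcal E_{OB}$.*

*Hence no algorithm distinguishes the two cases, or approximates $v^*$ with error less than $1/2$.*

*Proof.* The leader chooses $x=(\theta,\xi)\in X=[0,2m+1]\times[2,5]^{N-1}$. We think of $\theta$ as time: equation $k$ of (5) will be tested during $[2k,2k+1]$. Put
$$\Delta^+=\big([0,2]\times W\big)\ \cup\ \bigcup_{k=1}^m\big([2k,2k+1]\times\Delta^k\big)\ \cup\ \bigcup_{k=1}^{m-1}\Big([2k+1,2k+2]\times\big(W\setminus\textstyle\bigcup_iZ_i\big)\Big).$$

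We regard based spheres as maps of the variables $(\xi,t)\in T=[3,4]^N$ that equal $o$ on $\partial T$. Define a continuous piecewise linear map by
$$\bar h(x,t)=\begin{cases}o_-,& t\le-4,\\ o_+,&-3\le t\le-1,\\ \sigma_*(\xi,t),&(\xi,t)\in T,\\ o,& t\ge1,\ (\xi,t)\notin T,\end{cases}$$
with linear interpolation for $t\in[-4,-3]$ and $t\in[-1,1]$. Followers $2,\dots,S$ will track $\bar h$, except on the closed set
$$F=\{(x,t)\mid-4\le t\le-3\}\cup\{(x,t)\mid\theta\ge1,\ (\xi,t)\in T\},$$
where they are indifferent. Let
$$\rho^+=\operatorname{dist}((\theta,z),\Delta^+),\qquad\rho^-=\operatorname{dist}(z,\Delta^-),$$
$$\kappa=(1-\theta)_+\,\rho^--\operatorname{dist}\big(z,\mathbb R^r\setminus(O_-\cup O_+)\big).$$
Constrain $t$ to $[-6,6]$ and every other lower-level variable to $[-R,R]$. With $t_\pm=\max\{\pm t,0\}$, the objectives are
$$\begin{aligned}
l&=\min\{1,\operatorname{dist}(|t|,[2,5])\},\\
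f_1&=\rho^+t_+^2+\rho^-t_-^2-\kappa t+\textstyle\sum_k(y'_k-w_1)^2,\\
f_j&=\operatorname{dist}((x,t),F)\,\|y_j-\bar h_j(x,t)\|^2\qquad(j\ge2).
\end{aligned}$$
This is a convex problem. Checking the sign of $\kappa$ gives four facts on the optimal choices of $t$.

R1) If $(\theta,z)\in\Delta^+$, then $t=6$ is optimal. It is the only optimal choice if also $\theta<1$ and $z\notin\Delta^-$.

R2) If $z\in\Delta^-$, then $t=-6$ is optimal. It is the only optimal choice if $z\in\operatorname{int}O_\pm$.

R3) If $\theta\ge1$ and some $t>0$ is optimal, then $(\theta,z)\in\Delta^+$.

R4) If some $t<0$ is optimal, then $z\in\Delta^-$.

Over every $x$ there is an equilibrium with $t=-6$ and $z=o_-$, so $v^P=1$. Over $\theta=0$ there is one with $t=-7/2$ and $z=0$, so $v^O=0$. By Theorem 3.1, it suffices to prove the next two claims.

*Claim 1: if (5) is solvable, then $v^*=1$.*

Take a solution with $\nu_0=1$. Let $\beta\colon[-4,-3]\to\Delta^-$ be a polygonal path from $o_-$ to $o_+$ with strictly increasing height, whose $w$-component is $0$ for $|\eta|\ge1$ and traces a loop in $\Lambda$ of class $\sum_{j\ge1}\nu_je_j$. Denote its image by $|\beta|$. The loop $\beta+\gamma$ has class $\sum_{j\ge0}\nu_je_j$.

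Each of the sets $W\setminus Z_i$ and $W\setminus|\beta|$ deformation retracts onto the lateral boundary of $W$, radially in each horizontal slice. So each has the homotopy type of an $N$-sphere. Based $N$-spheres in these sets are therefore classified up to based homotopy by $\deg_i$ and by $\operatorname{lk}(\cdot,\beta+\gamma)$, respectively.

Let $a^0=\sigma_*$. For $k\ge1$, let $a^k$ be a based sphere in $\Delta^k$ with homology class $\sum_i\mu_i\sigma_i^k$. By (5),
$$\operatorname{lk}(a^k,\beta+\gamma)=1\quad(0\le k\le m),\qquad\deg_ia^k=\mu_i\quad(1\le k\le m).$$

Hence we can define continuous maps $g^*,g^0,\dots,g^d$ of $(x,t)$ as follows. All of them equal $\bar h$ outside $F$, and $\beta(t)$ for $t\in[-4,-3]$. On the remaining part of $F$:

- for $\theta\in[1,2]$, all follow one based homotopy from $a^0$ to $a^1$ in $W\setminus|\beta|$;
- for $\theta\in[2k,2k+1]$ with $k\ge1$, all equal $a^k$;
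- for $\theta\in[2k+1,2k+2]$ with $1\le k<m$, each follows a based homotopy from $a^k$ to $a^{k+1}$, taken in $W\setminus|\beta|$ for $g^*$ and in $W\setminus Z_i$ for $g^i$.

To combine these maps, we give each follower $j\ge2$ a signal $s_j$ that he does not control. If $S\ge3$, we label the coordinates of $z$ from the start so that $w_1$ and $w_2$ belong to different followers, and let $s_j$ be one of these two that does not belong to $j$. If $S=2$, then $M_1\ge r\ge3$, and we let $s_2=y'_1$.

Take a continuous partition of unity $\chi_*,\chi_0,\dots,\chi_d$ on $\mathbb R$ with $\chi_*=1$ on $[-1,1]$ and $\chi_i=1$ on $[4i+3,4i+5]$. Put
$$\varphi_j=\chi_*(s_j)\,g_j^*(x,t)+\sum_{i=0}^d\chi_i(s_j)\,g_j^i(x,t)\qquad(j\ge2).$$
These are exact best replies. Let follower 1 also choose $y'$ optimally. Then $y'_k=w_1$ at any fixed point, so every signal equals a coordinate of $w$.

Let $\mathcal A$ be the compact set of pairs $(x,z)$, with $x\in X$, that satisfy the equations for $y',y_2,\dots,y_S$ for some $t\in[1,6]$. Consider such a pair.

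- We have $z\in W$, because $W$ is a product of intervals and all the maps $g$ take values in $W$ for $t\ge1$.
- If $z\in|\beta|$, all signals lie in $[-1,1]$. Then $z=g^*(x,t)\notin|\beta|$, which is absurd.
- If $\theta\in[2k,2k+1]$ with $k\ge1$, all the maps $g$ coincide, so $z\in\Delta^k$.
- If $\theta\in[2k+1,2k+2]$ with $1\le k<m$ and $z\in Z_i$, then $z=g^i(x,t)\notin Z_i$, which is absurd.

Thus $\mathcal A$ is disjoint from $X\times|\beta|$, and $(\theta,z)\in\Delta^+$ on $\mathcal A$. By R1), R2) and Lemma 3.1, for every $\epsilon$ we can complete an $\epsilon$-profile with a reply $\vartheta$ that equals $6$ on $\mathcal A$ and $-6$ on $X\times|\beta|$.

A fixed point with $t\in[1,6]$ has $(x,z)\in\mathcal A$, so $t=6$. A fixed point with $t\in[-6,-1]$ has $z\in|\beta|$, so $t=-6$. Hence $l=1$ at all fixed points, and every $c<1$ is removable.

*Claim 2: if $v^*>0$, then (5) is solvable.*

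Fix thin regular neighborhoods $U$ of $\Delta^-\cup\gamma$ and $U^k\subseteq W^\circ$ of $\Delta^k$, such that $U$ misses every $U^k$ and the image of $\sigma_*$. Fix a small ball $O$ around $o$ contained in every $U^k$.

The level $0$ is removable. So for arbitrarily small $\epsilon$ there is an $\epsilon$-profile for which (3) has no solution with $t$ in $I^-=[-5,-2]$ or $I^+=[2,5]$.

Consider the faces $\{t=-5\}$ and $\{t=-2\}$ of $X\times I^-$, and the face $\{\theta=0\}$ of $X\times I^+$. They miss $F$, so on fixed small neighborhoods of them $h\to\bar h$ uniformly as $\epsilon\to0$. There, for $z$ near $\bar h(x,t)$, the reply $\vartheta$ is near $-6$ in the first two cases and near $6$ in the third, by R2) and R1). We can therefore interpolate so that $h=\bar h$ near these faces, without creating solutions of (3).

Form $A$ and $B$ as in Section 4.1, keeping $h=\bar h$ near these faces and taking the slices $\theta=2k+\frac12$ in general position. Over the first two faces the graph of $\bar h$ belongs to $L^-$, and over the third it belongs to $L^+$.

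We next locate the two chains. As $\epsilon\to0$, every accumulation point of $L^-$ has $z\in\Delta^-$, by R4). Every accumulation point of $L^+$ has $(\theta,z)\in\Delta^+$. This follows from R3) if $\theta\ge1$, and from $z=\bar h(x,t)$ if $\theta<1$. So for small $\epsilon$:

- $B$ lies in $X\times U$, and its $z$-projection stays away from a chosen point of $\gamma\setminus\Delta^-$;
- $A$ misses $X\times\gamma$, and for $\theta\ge5/2$ its $z$-projection misses the axes of all the $Z_i$;
- the slice $A_k$ of $A$ at $\theta=2k+\frac12$ lies in $X\times U^k$, for $1\le k\le m$;
- the part of $\partial A$ coming from $(\xi,t)\in\partial[2,5]^N$ lies in $X\times O$, because these parameters are outside $F$ and $\bar h=o$ there.

The boundary of $B$ over $t=-5$ and $t=-2$ consists of $X\times\{o_-\}$ and $X\times\{o_+\}$. Adding $X\times\gamma$ gives a cycle $\widehat B$ of the pair $(X,\partial X)\times U$. By the Künneth formula, its class is
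$$[X]\times\sum_{j=0}^d\nu_je_j\qquad\text{for some }\nu\in\mathbb Z^{d+1}.$$
The first item above gives $\nu_0=1$. By (4) and the second item, $\widehat B$ is disjoint from $A$. It is also disjoint from $X\times O$.

Let $A_0$ be the slice of $A$ at $\theta=0$. The slices $A_0,\dots,A_m$ are $N$-cycles modulo the contractible set $X\times O$, and we close them up inside that set. The portions of $A$ between them show that they are all homologous in the complement of $\widehat B$.

The $z$-projection of $A_0$ represents $\sigma_*$. By Lemma 4.2, the $z$-projection of $A_k$, for $k\ge1$, represents a class $\sum_i\mu_i^k\sigma_i^k$ in $U^k$. Its winding number $\deg_i$ equals $\mu_i^k$. Since $A$ avoids the axes between these slices, $\mu^k=\mu$ does not depend on $k$.

Finally, an $N$-cycle $a$ disjoint from $\widehat B$ bounds a chain in the contractible manifold $X\times\mathbb R^r$. Let $\lambda(a)$ be the intersection number of that chain with $\widehat B$. It depends only on the homology class of $a$ in the complement of $\widehat B$. If $a$ misses $X\times U$, we may replace $\widehat B$ with the homologous cycle $X\times\sum_j\nu_je_j$. So, with a suitable orientation, $\lambda(a)$ is then the linking number of the $z$-projection of $a$ with $\sum_j\nu_je_j$. It follows that
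$$\mu^\top C^k\nu=\lambda(A_k)=\lambda(A_0)=\nu_0=1\qquad(k=1,\dots,m).$$
This proves Claim 2. The last assertion of the theorem follows from Lemma 4.1. □

Corollary 3.1 and Theorem 4.1 together give the threshold.

**Corollary 4.1.** *Fix a format with $r\ge3$. The value $v^*$ of semialgebraic convex problems of that format is computable if and only if $r\ge N+3$. For $S\ge4$ scalar followers, this condition reads $S\ge N+4$.*

The set $\mathcal E_{LSN}$ of a semialgebraic problem is always computable, by quantifier elimination. Below the threshold, no computable stable concept containing the optimistic equilibria improves on it in the worst case.

**Corollary 4.2.** *Fix a format with $3\le r\le N+2$. Let $\Sigma$ be a stable solution concept containing $\mathcal E_{OB}$, and suppose that an algorithm returns a semialgebraic description of $\Sigma(\Gamma)$ for each semialgebraic convex problem $\Gamma$. Then for some such problem*
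$$\mathcal E_{\lim}(\Gamma)=\mathcal E_{OB}(\Gamma)\subsetneq\mathcal E_{LSN}(\Gamma)\subseteq\Sigma(\Gamma).$$

*Proof.* The inclusion $\mathcal E_{LSN}(\Gamma)\subseteq\Sigma(\Gamma)$ is decidable. Since $\Sigma\supseteq\mathcal E_{\lim}$, it holds in case i) of Theorem 4.1. If it never held in case ii), it would decide the solvability of (5). □

## 5 Conclusions

For convex problems with $r\ge2$, we identified the smallest stable concept that contains the optimistic equilibria. It has the same form as the lower Stackelberg-Nash equilibrium, with $v^*$ in place of $v^P$. When $r\ge N+3$, perturbations of the game raise the optimistic value as far as arbitrary perturbations of the equilibrium equation do, and $v^*$ is computable for semialgebraic data. When $3\le r\le N+2$, both statements fail.

Some questions remain open. We have not described the limit set for $r=1$, nor decided the computability of $v^*$ for $r\le2$. We give no bound on the running time of the algorithm in Corollary 3.1. Finally, narrower classes of perturbations, such as a fixed regularization scheme, may have smaller limit sets.
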